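\documentclass[aip,jmp,preprint]{revtex4-1}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\GM}{\mathrm{G}}
\newcommand{\GOCC}{\mathrm{GOCC}}
\newcommand{\RR}{\mathbb{R}}
\begin{document}

\title{\textbf{The optimal error exponents for discriminating multimode Gaussian states by Gaussian measurements are uncomputable}}
\author{Claude}
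\date{Autonomous unpublished manuscript}

\begin{abstract}
The R\'enyi relative entropies of two bosonic Gaussian states have closed formulas in terms of mean vectors and covariance matrices. These formulas give the error exponents for discriminating the states when every measurement is allowed. We prove that nothing comparable exists when the measurements are Gaussian too. No algorithm that takes two rational covariance matrices, on an arbitrary finite number of modes, can approximate the optimal Stein exponent of collective Gaussian measurements to within a certain universal factor larger than one, or to within any additive constant. The same is true of the Chernoff exponent and of the regularized measured R\'enyi relative entropy of each finite positive order. All of these statements also hold when the receiver may use arbitrary classical feed-forward, and they hold already for zero-mean mixtures of coherent states, one of them thermal. As a consequence, the Gaussian-measured relative entropy is not additive, and no computable function of the number of modes bounds the number of copies that must be measured jointly to come close to its regularization. The proof is a reduction from $\mathrm{MIP}^*=\mathrm{RE}$. Along the way we show that, near the vacuum, the information lost by the best feed-forward receiver is given to leading order by a squared distance to the nilpotent Hamiltonian matrices.
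\end{abstract}

\maketitle

\section{Introduction}

The R\'enyi relative entropy \cite{R61} of two probability densities $p$ and $q$ is
\begin{equation}
D_\alpha(p\Vert q)\equiv\frac{1}{\alpha-1}\ln\int p^\alpha q^{1-\alpha}
\end{equation}
for $\alpha\in(0,1)\cup(1,\infty)$. It increases to the relative entropy $D_1(p\Vert q)$ as $\alpha\uparrow1$, and it determines the exponential rates at which errors decay in a test between $p$ and $q$ \cite{vEH14}. For density operators, the Petz \cite{P86} and sandwiched \cite{MDSFT13,WWY14} R\'enyi relative entropies have this role \cite{HP91,ANSV08,MO15}, provided that arbitrary joint measurements on many copies are available.

For bosonic Gaussian states these quantities are explicit. Extending work of Pirandola and Lloyd \cite{PL08}, Seshadreesan, Lami, and Wilde \cite{SLW18} expressed both families through mean vectors and covariance matrices, with state discrimination as the first application. Much of the interest in Gaussian states comes from the ease with which they are produced and processed. It is therefore natural to ask for the exponents that can be reached with the same equipment, namely linear optics, squeezers, and homodyne detectors.

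There are two standard models of such a receiver. The class $\GM$ consists of all Gaussian measurements. The class $\GOCC$, for Gaussian operations and classical computation \cite{TS08,SW21}, also lets each operation depend in an arbitrary way on earlier outcomes. For $\MM\in\{\GM,\GOCC\}$, define
\begin{equation}
D^{\MM}_\alpha(\rho\Vert\sigma)\equiv\sup_{\mathcal M\in\MM}D_\alpha(\mathcal M(\rho)\Vert\mathcal M(\sigma)),
\qquad
D^{\MM,\infty}_\alpha(\rho\Vert\sigma)\equiv\sup_{n}\frac1nD^{\MM}_\alpha(\rho^{\otimes n}\Vert\sigma^{\otimes n}).
\end{equation}
By superadditivity, the last supremum is also a limit. Everything in this problem has a positive Wigner function and can be simulated classically, and so one might expect a formula like those of Ref.~\onlinecite{SLW18}, or at least a finite optimization. We show that these regularized quantities are not even computable.

Let us recall the closest earlier work. Takeoka and Sasaki \cite{TS08} found the best $\GOCC$ receiver for two coherent states. Sabapathy and Winter \cite{SW21} bounded the $\GOCC$ Chernoff exponent by that of the Wigner functions and exhibited data hiding. Turner, Lami, Gu\c{t}\u{a}, and Adesso \cite{TLGA26} used the max-relative entropy formula of Ref.~\onlinecite{SLW18} to decide when a Gaussian measurement is optimal at order $\alpha=\infty$. Girardi, Rizzo, Turner, Adesso, and Lami \cite{GRTAL26} reduced the evaluation of the Gaussian Stein exponent to an additivity problem for the Gaussian-measured relative entropy, and asked whether this exponent can be evaluated for arbitrary Gaussian states. Our results answer that question in the negative. Undecidability of regularized quantities was raised in Ref.~\onlinecite{WCP11}, and related results for channel capacities appear in Refs.~\onlinecite{CEMOPS15,BMZ26,UQC26}. The problem considered here involves no channel or code, only two known states.

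Our main results are the following.
\begin{enumerate}
\item Theorem~\ref{thm:ff} expresses $D^{\GOCC,\infty}_\alpha$ for zero-mean Gaussian states as an optimization with no adaptive choices. It covers $\alpha\in(0,1)$, and $\alpha>1$ when $\alpha V_\sigma>(\alpha-1)V_\rho$.
\item Theorem~\ref{thm:main} reduces the halting problem to the approximation of $D^{\MM,\infty}_\alpha$ within a universal factor, for both classes and every $\alpha\in(0,\infty)$. The number of modes is part of the input.
\item Corollary~\ref{cor:exponents} gives the same conclusion for the Stein and Chernoff exponents.
\item Corollary~\ref{cor:copies} shows that additivity fails and that the regularization cannot be cut off at any computable number of copies.
\end{enumerate}

The source of undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright, and Yuen \cite{JNVWY20}, in the form with constant answer size due to Dong \emph{et al.} \cite{DFNQXY24}. It enters in the following way. On one copy of a mode, a receiver may measure position or momentum. On $n$ copies, it may measure position on any subspace of $\RR^n$ and momentum on the orthogonal complement. A binary choice thus becomes an $n\times n$ projection, and the projections chosen for different modes need not commute. We arrange that they form a strategy for a nonlocal game, whose dimension is the number of copies. The penalty constructions that we use are in the spirit of perturbation gadgets \cite{KKR06}. Feed-forward changes the optimization substantially and needs its own construction.

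Section~\ref{sec:prelim} fixes notation and states the two external results on which the reduction rests. Section~\ref{sec:comp} turns measured R\'enyi relative entropies into matrix problems. Section~\ref{sec:refl} shows that a certain optimization over reflections is undecidable. Sections~\ref{sec:G} and~\ref{sec:GOCC} embed that optimization in the two measurement classes, and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:apps} contains the applications, and Section~\ref{sec:conclusion} lists some open questions.

\section{Preliminaries on Gaussian states and measurements}
\label{sec:prelim}

We write $\Vert\cdot\Vert$ for the Euclidean and operator norms, $\Vert\cdot\Vert_2$ for the Frobenius norm, $\tau$ for the normalized trace, and $\Vert A\Vert_\tau\equiv\tau(A^\dagger A)^{1/2}$. A \emph{reflection} is a real symmetric matrix $X$ with $X^2=I$. If $B$ is real symmetric, then $\sgn B$, with $\sgn0=1$, is a reflection nearest to $B$ in $\Vert\cdot\Vert_\tau$. Constants implicit in $O(\cdot)$ never depend on a matrix dimension or on the number of copies or ancillas.

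We use the conventions of Refs.~\onlinecite{SLW18,S17}. The phase space of $N$ modes is $\RR^{2N}$, with symplectic form $\Omega=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$, and the vacuum has covariance matrix $I$. All input states have zero mean. After a fixed rescaling, the Wigner function of a Gaussian state with covariance matrix $V$ is the density of a random vector $x\sim\mathcal N(0,V)$. If $V>I$, the state is faithful and is a mixture of coherent states.

A $\GOCC$ measurement appends finitely many vacuum modes and then homodynes all the modes one at a time. Before each detection it applies a Gaussian unitary to the remaining modes, and this unitary may depend measurably on the earlier outcomes. The measurement belongs to $\GM$ if there is no such dependence. General Gaussian ancillas, channels, and partial measurements can all be brought into this form \cite{GC02,SW21}. Allowing post-processing and strong limits changes none of our quantities, by data processing and lower semicontinuity.

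A \emph{frame} is an ordered orthonormal family $v_1,\ldots,v_N\in\RR^{2N}$ with $v_j^T\Omega v_k=0$ for all $j,k$. Let $R_k$ be the orthogonal projection onto the span of $\{v_j,\Omega v_j:j>k\}$. It commutes with $\Omega$. In the Wigner representation, each detection reveals an affine function of $x$, and the linear parts are independent and mutually $\Omega$-orthogonal. The Gram--Schmidt process amounts to an invertible relabeling of the outcomes. Hence a $\GOCC$ measurement is equivalent to observing
\begin{equation}
y_k=v_k^Tx,\qquad k=1,\ldots,N,
\end{equation}
along a frame in which $v_k$ is a function of $y_1,\ldots,y_{k-1}$. Conversely, every such rule can be implemented with passive optics. The class $\GM$ corresponds to constant frames.

The states $\rho$ and $\sigma$ will have $m$ modes. When $n$ copies are measured, on $N\geq nm$ modes in total, a covariance matrix $V$ stands for $(V\otimes I_n)\oplus I$, and a difference $\Delta$ of covariance matrices becomes $\Delta_n\equiv(\Delta\otimes I_n)\oplus0$.

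For a pair of positive-definite matrices $A^\rho,A^\sigma$, put $A^{(\alpha)}\equiv(1-\alpha)A^\rho+\alpha A^\sigma$. If $A^{(\alpha)}>0$, two normal laws with these covariances and with mean difference $\delta s$ have R\'enyi relative entropy \cite{GAL13}
\begin{equation}
\frac\alpha2\,\delta s^T(A^{(\alpha)})^{-1}\delta s+D_\alpha(A^\rho\Vert A^\sigma),
\qquad
D_\alpha(A^\rho\Vert A^\sigma)\equiv\frac{1}{2(1-\alpha)}\ln\frac{\det A^{(\alpha)}}{(\det A^\rho)^{1-\alpha}(\det A^\sigma)^{\alpha}}.
\label{eq:gauss}
\end{equation}
We call the first summand the \emph{mean term}. It does not increase on passing to a marginal, because $s^TA^{-1}s=\max_u(2u^Ts-u^TAu)$.

Finally, we state the two external results. A game with $a$ answers is specified by a finite list of question pairs $(x_e,y_e)$, $e\in\mathcal E$, possibly with repetitions, and by sets $\mathcal L_e\subseteq\{1,\ldots,a\}^2$ of losing answers. A synchronous strategy assigns to every question $x$ a projective measurement $(P^x_i)_{i=1}^a$, all on the same finite-dimensional space. With $e$ uniform, its losing probability is
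\begin{equation}
\mathbb E_e\sum_{(i,j)\in\mathcal L_e}\tau(P^{x_e}_iP^{y_e}_j).
\label{eq:loss}
\end{equation}

\begin{fact}[{[\onlinecite{JNVWY20},\ \onlinecite{DFNQXY24}]}]
\label{fact:mip}
There are a constant $a$ and an algorithm that maps each Turing machine $\mathsf T$ to a game with $a$ answers such that the infimum of \eqref{eq:loss} is zero if $\mathsf T$ halts, and is at least $1/2$ otherwise.
\end{fact}

See also Section~1 and Theorem~2.2 of Ref.~\onlinecite{CM24} for this formulation. Replacing complex matrices by real matrices of twice the size shows that real strategies give the same infimum.

\begin{fact}[{Quantum expanders [\onlinecite{H07}]}]
\label{fact:expander}
There are constants $t_0,c_0$ such that, for arbitrarily large $k$, some $k\times k$ unitaries $u_1,\ldots,u_{t_0}$ satisfy $\Vert Y-\tau(Y)I\Vert_\tau^2\leq c_0\sum_i\Vert[Y,u_i]\Vert_\tau^2$ for all $Y$.
\end{fact}

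\section{Computations with Gaussian measurements}
\label{sec:comp}

\subsection{The effect of feed-forward}

Fix a frame, and let $U_k$ be the matrix with columns $v_1,\ldots,v_k$. For $i\in\{\rho,\sigma\}$, the covariance of $R_kx$ given $y_1,\ldots,y_k$ is the following operator on $\ran R_k$:
\begin{equation}
\Sigma_k^i=R_k\left[V_i-V_iU_k(U_k^TV_iU_k)^{-1}U_k^TV_i\right]R_k.
\label{eq:schur}
\end{equation}
Define
\begin{equation}
s_k^i\equiv v_k^T\Sigma^i_{k-1}v_k,\qquad
\kappa_k^i\equiv R_k\Sigma^i_{k-1}v_k/s_k^i,\qquad
w_k\equiv\kappa_k^\rho-\kappa_k^\sigma,\qquad
t_k\equiv w_k^T(\Sigma_k^{(\alpha)})^{-1}w_k,
\end{equation}
and
\begin{equation}
g_k\equiv D_\alpha(s_k^\rho\Vert s_k^\sigma)+\frac{1}{2(1-\alpha)}\ln\!\left(1+\alpha(1-\alpha)\frac{s_k^\rho s_k^\sigma}{s_k^{(\alpha)}}\,t_k\right).
\label{eq:gk}
\end{equation}

\begin{theorem}
\label{thm:ff}
Let $\rho$ and $\sigma$ be zero-mean Gaussian states. Let $\alpha\in(0,1)$, or let $\alpha>1$ and $\alpha V_\sigma>(\alpha-1)V_\rho$. Let $G_n$ be the supremum of $\sum_kg_k$ over all $N\geq nm$ and all constant frames for $n$ copies. Then
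\begin{equation}
D_\alpha^{\GOCC}(\rho^{\otimes n}\Vert\sigma^{\otimes n})\leq G_n,
\qquad
D_\alpha^{\GOCC,\infty}(\rho\Vert\sigma)=\sup_n\frac{G_n}{n}.
\end{equation}
\end{theorem}

\begin{proof}
The condition $\alpha V_\sigma>(\alpha-1)V_\rho$ passes to compressions and Schur complements, so that \eqref{eq:gauss} applies throughout. Let $\widehat\Sigma^i_k$ be the compression of $\Sigma^i_{k-1}$ to $\RR v_k\oplus\ran R_k$, and let $p_i$ be the density of $\mathcal N(0,s_k^i)$. Conditioning on the first coordinate and evaluating a Gaussian integral gives
\begin{equation}
e^{(\alpha-1)\left[D_\alpha(\widehat\Sigma^\rho_k\Vert\widehat\Sigma^\sigma_k)-D_\alpha(\Sigma^\rho_k\Vert\Sigma^\sigma_k)\right]}
=\int p_\rho(y)^\alpha p_\sigma(y)^{1-\alpha}e^{\alpha(\alpha-1)t_ky^2/2}\,dy
=e^{(\alpha-1)g_k}.
\label{eq:gk-integral}
\end{equation}
In particular, $g_k\geq0$ by data processing.

Consider an adaptive frame. Let $\ell_k$ be the likelihood ratio of $y_k$ given the past $y_{<k}$. Let $\mu_k$ be the mean term for the two laws of $R_kx$ given $y_{\leq k}$, and let $\widehat\mu_k$ be the mean term for the two laws of $(y_k,R_kx)$ given $y_{<k}$. Then $\widehat\mu_k\leq\mu_{k-1}$ and $\mu_0=\mu_N=0$. The quantities $v_k$, $\Sigma^i_k$, and $g_k$ depend only on $y_{<k}$. We compute the R\'enyi relative entropy of $(y_k,R_kx)$ given $y_{<k}$ by conditioning on $y_k$, and find from \eqref{eq:gk-integral} that
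\begin{equation}
\mathbb E_\sigma\!\left[\ell_k^\alpha\,e^{(\alpha-1)(\mu_k-g_k)}\,\middle|\,y_{<k}\right]=e^{(\alpha-1)\widehat\mu_k}.
\end{equation}
Thus $e^{(\alpha-1)\mu_k}\prod_{j\leq k}\ell_j^\alpha e^{-(\alpha-1)g_j}$ starts at one and is a supermartingale if $\alpha>1$ and a submartingale if $\alpha<1$. Every realization of the frame has $\sum_jg_j\leq G_n$. In both cases it follows that $\frac1{\alpha-1}\ln\mathbb E_\sigma\prod_j\ell_j^\alpha\leq G_n$, which is the first claim.

For the reverse direction, fix a constant frame and take $b>N$ blocks, each consisting of $n$ copies and the ancillas. The receiver works in $N$ stages. At the start of stage $k$ there are $b_k=b-k+1$ blocks left. They are independent of one another and of the record so far, and each has mean zero and covariance $\Sigma^i_{k-1}$. Measure $v_k$ on every block, obtaining $y\in\RR^{b_k}$. Block $j$ now has mean $y_j\kappa_k^i$ and covariance $\Sigma_k^i$. Mix the blocks by the passive unitary associated with an orthogonal matrix that sends $y$ to $(\Vert y\Vert,0,\ldots,0)$. The blocks remain independent with covariance $\Sigma^i_k$. The first has mean $\Vert y\Vert\kappa_k^i$, and the others have mean zero, as the next stage requires. Homodyne the first block along $(\Sigma_k^{(\alpha)})^{-1}w_k$, if $w_k\neq0$, and discard it.

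Given $y$, this last outcome has mean term $\alpha t_k\Vert y\Vert^2/2$, and its variances do not depend on $y$. By \eqref{eq:gk-integral}, the record of stage $k$ has R\'enyi relative entropy at least $b_kg_k$. The records of different stages are independent, so the total is at least $(b-N)\sum_kg_k$. Divide by $bn$ and let $b\to\infty$.
\end{proof}

The idea of collecting outcome-dependent displacements into one mode also appears in the correlation-to-displacement receiver of Ref.~\onlinecite{SZZ22}.

\subsection{States close to the vacuum}

For a real symmetric $2m\times2m$ matrix $\Delta$, define
\begin{align}
f_n^{\GM}(\Delta)&\equiv\frac1n\sup\sum_{j,k}(v_j^T\Delta_nv_k)^2,\label{eq:fG}\\
f_n^{\GOCC}(\Delta)&\equiv\frac1n\sup\sum_k\left[(v_k^T\Delta_nv_k)^2+2\Vert R_k\Delta_nv_k\Vert^2\right],\label{eq:fGOCC}
\end{align}
where the suprema run over all $N\geq nm$ and all frames. Each sum is the squared Frobenius norm of an orthogonal projection of $\Delta_n$. Therefore $\sqrt{f_n^{\MM}}$ is a seminorm, bounded by $\Vert\cdot\Vert_2$ for every $n$.

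\begin{proposition}
\label{prop:weak}
For each $\alpha_0\geq2$ there are $\theta_0,c>0$ with the following property. Let $\rho,\sigma$ be zero-mean $m$-mode Gaussian states with $I\leq V_\rho,V_\sigma\leq(1+3\theta)I$ and $V_\rho-V_\sigma=\theta\Delta$, where $0<\theta\leq\theta_0$. Then, for both classes $\MM$, all $n$, and all $\alpha\in(0,\alpha_0]$,
\begin{align}
\frac1nD_\alpha^{\MM}(\rho^{\otimes n}\Vert\sigma^{\otimes n})&\leq\frac{\alpha\theta^2}{4}\left[f_n^{\MM}(\Delta)+c\theta m\right],\label{eq:weak-upper}\\
D_\alpha^{\MM,\infty}(\rho\Vert\sigma)&\geq\frac{\alpha\theta^2}{4}\left[f_n^{\MM}(\Delta)-c\theta m\right].\label{eq:weak-lower}
\end{align}
\end{proposition}

\begin{proof}
Implicit constants in this proof may depend on $\alpha_0$. The case $\alpha=1$ follows by letting $\alpha\uparrow1$, so let $\alpha\neq1$. For small $u$, \eqref{eq:gauss} gives
\begin{equation}
D_\alpha(1+u\Vert1)=\int_0^u\frac{\alpha s\,ds}{2(1+s)(1+(1-\alpha)s)}=\frac\alpha4u^2\,(1+O(|u|)).
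\label{eq:scalar}
\end{equation}

For a constant frame, the outcome has covariance $A^i=U_N^TV_iU_N$. Its R\'enyi relative entropy is the sum of \eqref{eq:scalar} over the eigenvalues $u$ of $(A^\sigma)^{-1/2}(A^\rho-A^\sigma)(A^\sigma)^{-1/2}$. This sum equals $\frac{\alpha\theta^2}{4}\Vert U_N^T\Delta_nU_N\Vert_2^2(1+O(\theta))$. Since $\Vert\Delta_n\Vert_2^2=O(nm)$, both bounds follow for $\GM$.

For $\GOCC$, write $V_i=I+\Theta_i$. The matrix $\Theta_i$ has norm at most $3\theta$ and vanishes on the ancillas. Hence the numbers $e_k\equiv\Vert\Theta_\rho v_k\Vert+\Vert\Theta_\sigma v_k\Vert$ satisfy $\sum_ke_k^2=O(\theta^2nm)$. Since $R_kV_iU_k=R_k\Theta_iU_k$, it follows from \eqref{eq:schur} that
\begin{equation}
\Sigma_k^i=R_k+O(\theta),\qquad
\Sigma^i_{k-1}v_k=v_k+R_{k-1}\Theta_iv_k+O(\theta e_k).
\end{equation}
Consequently $s_k^\rho-s_k^\sigma=\theta v_k^T\Delta_nv_k+O(\theta e_k)$ and $w_k=\theta R_k\Delta_nv_k+O(\theta e_k)$. We insert these in \eqref{eq:gk}, and use \eqref{eq:scalar} and $\theta\Vert\Delta_nv_k\Vert\leq e_k$, to obtain
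\begin{equation}
g_k=\frac{\alpha\theta^2}{4}\left[(v_k^T\Delta_nv_k)^2+2\Vert R_k\Delta_nv_k\Vert^2\right]+O(\alpha\theta e_k^2).
\end{equation}
Now sum over $k$ and apply Theorem~\ref{thm:ff}, whose hypothesis holds for small $\theta_0$.
\end{proof}

\subsection{Nilpotent Hamiltonian matrices}

\begin{lemma}
\label{lem:nilpotent}
For all $n$ and $\Delta$,
\begin{equation}
f_n^{\GOCC}(\Delta)=\Vert\Delta\Vert_2^2-\frac1n\inf\Vert Q-\Delta_n\Vert_2^2,
\end{equation}
where the infimum runs over all $N\geq nm$ and all real symmetric $2N\times2N$ matrices $Q$ for which $\Omega Q$ is nilpotent.
\end{lemma}

\begin{proof}
Given a frame, let $\mathfrak n$ be the span of the matrices $v_kv_k^T$ and $v_kw^T+wv_k^T$ with $w\in\ran R_k$. The sum in \eqref{eq:fGOCC} is the squared norm of the projection of $\Delta_n$ onto $\mathfrak n$. It therefore suffices to show that $\Omega Q$ is nilpotent if and only if $Q\in\mathfrak n$ for some frame.

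Observe that $Q\in\mathfrak n$ if and only if $Q\Omega v_1=0$ and $R_1QR_1$ lies in the corresponding space for $v_2,\ldots,v_N$. If $Q\Omega v_1=0$, then $\Omega Q$ is block upper triangular with respect to $\RR\Omega v_1\oplus\ran R_1\oplus\RR v_1$, with diagonal blocks $0$, $\Omega R_1QR_1$, and $0$. In that case $\Omega Q$ is nilpotent exactly when $\Omega R_1QR_1$ is. Finally, if $\Omega Q$ is nilpotent, then $Q$ is singular and a unit vector $v_1$ with $Q\Omega v_1=0$ exists. Both implications now follow by induction on $N$.
\end{proof}

\section{An undecidable optimization over reflections}
\label{sec:refl}

For real symmetric $d\times d$ matrices $H$ and $W$, define
\begin{equation}
r_n(H,W)\equiv\min_X\left\{\Vert[X,H]\Vert_\tau^2-\tau(WX)\right\},
\label{eq:rn}
\end{equation}
where $X$ runs over the reflections on $\RR^d\otimes\RR^n$. Here and below, factors $\otimes I_n$ are suppressed.

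We reach \eqref{eq:rn} through more general expressions. A \emph{cost function of size $K$} is a function of reflections of the form
\begin{equation}
C(X)=\sum_{j=1}^t\Vert XH_j\mp H_jX\Vert_\tau^2-\tau(WX)+\mathrm{const},
\label{eq:cost}
\end{equation}
where each term has its own sign, the matrices $H_j$ and $W$ are real symmetric, all data are algebraic, and $t,\Vert H_j\Vert,\Vert W\Vert\leq K$. The dimension and the constant are unrestricted. We write $\min_nC$ for the minimum over reflections on $\RR^d\otimes\RR^n$, for the given $n$. On reflections, $C$ is Lipschitz in $\Vert\cdot\Vert_\tau$ with a constant that depends only on $K$.

\begin{lemma}
\label{lem:merge}
Let $C$ be a cost function of size $K$ with $t$ terms, at least two of which are commutators, and let $\delta>0$. One can compute a cost function $\widehat C$ with $t-1$ terms, all commutators, whose size is bounded in terms of $K$ and $\delta$, and which satisfies $|\min_n\widehat C-\min_nC|\leq\delta$ for every $n$.
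\end{lemma}

\begin{proof}
Write $C(Z)=\Vert[Z,H_1]\Vert_\tau^2+\Vert[Z,H_2]\Vert_\tau^2+C'(Z)$. Using Pauli matrices, associate with a reflection $Z$ the reflection
\begin{equation}
X(Z)\equiv X_0+\sigma_Z\otimes Z/\sqrt2,\qquad X_0\equiv\sigma_X\otimes I/\sqrt2.
\end{equation}
Then
\begin{equation}
[X(Z),\sqrt2\,I\otimes H]=\sigma_Z\otimes[Z,H],\qquad
[X(Z),\sqrt2\,\sigma_X\otimes H]=\sigma_Z\sigma_X\otimes(ZH+HZ),
\end{equation}
and $\tau((\sqrt2\,\sigma_Z\otimes W)X(Z))=\tau(WZ)$. So there is a cost function $\widehat C'$ with $t-2$ commutator terms and $\widehat C'(X(Z))=C'(Z)$. For an integer $L\geq4K$, set
\begin{equation}
\widehat H\equiv\diag(LI+2H_1,-LI+2H_2),\qquad
\widehat C(X)\equiv\Vert[X-X_0,\widehat H]\Vert_\tau^2+\widehat C'(X).
\end{equation}
The first summand equals $\Vert[X,\widehat H]\Vert_\tau^2-2\tau([[X_0,\widehat H],\widehat H]X)+\mathrm{const}$, so that $\widehat C$ has the required form. Moreover $\widehat C(X(Z))=C(Z)$, and hence $\min_n\widehat C\leq\min_nC$.

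Conversely, let $X=\left[\begin{smallmatrix}A&B\\B^T&A'\end{smallmatrix}\right]$ be any reflection, and put $\eta=\Vert B-I/\sqrt2\Vert_\tau$. Then
\begin{equation}
\widehat C(X)\geq(2L-4K)^2\eta^2+\left[2\Vert[A,H_1]\Vert_\tau^2+2\Vert[A',H_2]\Vert_\tau^2+\widehat C'(X)\right].
\label{eq:merge}
\end{equation}
The relations $A^2+BB^T=I$ and $AB+BA'=0$ give $\Vert2A^2-I\Vert_\tau\leq4\eta$ and $\Vert A+A'\Vert_\tau\leq3\eta$. Let $Z=\sgn A$. Since $|\sqrt2s-\sgn s|\leq|2s^2-1|$, we have $\Vert X-X(Z)\Vert_\tau=O(\eta)$. The bracket in \eqref{eq:merge} equals $C(Z)$ at $X(Z)$ and has a Lipschitz constant that depends only on $K$. Therefore $\widehat C(X)\geq C(Z)+L^2\eta^2-O_K(\eta)\geq C(Z)-O_K(L^{-2})$, and it remains to take $L$ large.
\end{proof}

\begin{proposition}
\label{prop:refl}
There are a rational $\delta_0>0$ and an algorithm that maps each Turing machine $\mathsf T$ to rational symmetric matrices $H,W$ of norm at most one and a rational number $r_*$ such that:
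\begin{enumerate}
\item if $\mathsf T$ halts, then $r_n(H,W)\leq r_*-\delta_0$ for some $n$;
\item otherwise, $r_n(H,W)\geq r_*+\delta_0$ for all $n$.
\end{enumerate}
\end{proposition}

\begin{proof}
We start from the game of Fact~\ref{fact:mip}. All sizes and penalty weights below are universal constants.

\emph{Step 1: unconstrained projections.} Let the $P^x_i$ be arbitrary orthogonal projections on $\RR^n$, and put
\begin{equation}
\eta_x^2\equiv\sum_{i\neq j}\tau(P_i^xP_j^x)+\Big\Vert\sum_iP_i^x-I\Big\Vert_\tau^2.
\end{equation}
There is a projective measurement within $O(\eta_x)$ of $(P_i^x)_i$. To see this, drop the label $x$, and for $i<a$ let $P'_i$ be the spectral projection for $(1/2,1]$ of $(I-S)P_i(I-S)$, where $S=\sum_{j<i}P_j'$. It is a projection nearest to that matrix, so that
\begin{equation}
\Vert P_i'-P_i\Vert_\tau\leq4\Vert SP_i\Vert_\tau\leq4\sum_{j<i}\left(\eta_x+\Vert P_j'-P_j\Vert_\tau\right).
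\end{equation}
The claim follows by induction on taking $P_a'=I-\sum_{i<a}P_i'$.

Let $C_0$ be the sum of \eqref{eq:loss} and $L_0\,\mathbb E_e(\eta_{x_e}^2+\eta_{y_e}^2)$. If $\mathsf T$ halts, its infimum over all dimensions is zero. Otherwise $C_0\geq1/2-O(1/L_0)\geq1/4$, for a suitable constant $L_0$.

\emph{Step 2: a single reflection in a subalgebra.} Give each $e$ a set of $2a$ slots, one for each of the variables $(x_e,i)$ and $(y_e,i)$. Let $z_{e,i}=2P-I$, where $P$ is the projection assigned to slot $i$ of $e$. Then
\begin{equation}
C_0=\mathrm{const}+\mathbb E_e\Big[\sum_{i<j}J_{ij}(e)\,\tau(z_{e,i}z_{e,j})+\sum_ih_i(e)\,\tau(z_{e,i})\Big],
\end{equation}
with universally bounded rational coefficients. Put $p=2a|\mathcal E|$ and $Z=\bigoplus_{e,i}z_{e,i}$. Let $\mathcal A$ be the algebra of diagonal $p\times p$ matrices that are constant on slots carrying the same variable. The admissible $Z$ are exactly the reflections in $\mathcal A\otimes M_n(\RR)$. For $H=\bigoplus_e\sqrt{b_e}\,(|i\rangle\langle j|+|j\rangle\langle i|)$, one has
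\begin{equation}
\Vert ZH\mp HZ\Vert_\tau^2=\frac2a\,\mathbb E_e\,b_e\left[1\mp\tau(z_{e,i}z_{e,j})\right].
\end{equation}
Taking $b_e=\frac a2\max\{\mp J_{ij}(e),0\}$, for each pair $i<j$ and each sign, shows that $C_0$ is the restriction to $\mathcal A\otimes M_n(\RR)$ of a cost function of constant size.

\emph{Step 3: removing the subalgebra.} Let $\Gamma$ be the group of signed permutations of the slots that preserve the variables. Its commutant is $\mathcal A$. We take real and imaginary parts in Fact~\ref{fact:expander} and approximate them. This gives $k\geq|\Gamma|$ and rational $k\times k$ matrices $B_1,\ldots,B_{2t_0}$ of norm at most two with
\begin{equation}
\Vert Y-\tau(Y)I\Vert_\tau^2\leq2c_0\sum_i\Vert[Y,B_i]\Vert_\tau^2
\label{eq:poincare}
\end{equation}
for all real $Y$. This property is decidable, so such matrices can be found by exhaustive search. Regard them as acting on $\RR^k\otimes\RR^p$. On the same space let $B_0=\bigoplus_{j=1}^k\gamma_j$, where the list $\gamma_1,\ldots,\gamma_k\in\Gamma$ contains every element at least $k/(2|\Gamma|)$ times. For a reflection $X$ on $\RR^2\otimes\RR^k\otimes\RR^p\otimes\RR^n$, let $\eta(X)^2$ be the sum of $\Vert[X,H]\Vert_\tau^2$ over the symmetric matrices
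\begin{equation}
H=\sigma_X\otimes I,\qquad H=\sigma_Z\otimes I,\qquad H=\begin{bmatrix}0&B_i\\B_i^T&0\end{bmatrix}\quad(0\leq i\leq2t_0).
\end{equation}
It vanishes on $I_{2k}\otimes Z$ for every admissible $Z$.

For a general $X$, write $\eta=\eta(X)$. Averaging over conjugations by Pauli matrices gives a symmetric $I_2\otimes X_1$ within $O(\eta)$ of $X$, and so $\Vert[X_1,B_i]\Vert_\tau=O(\eta)$ for all $i$. Applying \eqref{eq:poincare} to each $k\times k$ block of $X_1$ gives a symmetric $I_k\otimes X_2$ within $O(\eta)$ of $X_1$. Let $X_3\in\mathcal A\otimes M_n(\RR)$ be the average of $\gamma X_2\gamma^T$ over $\Gamma$. Then
\begin{equation}
\Vert X_2-X_3\Vert_\tau^2=\tfrac12\,\mathbb E_\gamma\Vert[X_2,\gamma]\Vert_\tau^2\leq\Vert[I_k\otimes X_2,B_0]\Vert_\tau^2=O(\eta^2).
\end{equation}
Thus $Z=\sgn X_3$ is admissible, and $\Vert X-I_{2k}\otimes Z\Vert_\tau\leq2\Vert X-I_{2k}\otimes X_3\Vert_\tau=O(\eta)$.

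Tensor the matrices of $C_0$ with $I_{2k}$ and set $C_1=C_0+L_1\eta^2$. By the Lipschitz property, $C_1(X)\geq C_0(Z)-O(1/L_1)$. For a suitable constant $L_1$, the cost function $C_1$ has constant size, and its infimum over all $n$ and all reflections is at most zero if $\mathsf T$ halts and at least $1/5$ otherwise.

\emph{Step 4: a single commutator.} Apply Lemma~\ref{lem:merge} a constant number of times, with total error at most $1/20$. The result has one commutator term and constant size $K\geq1$, and its two cases are separated by at least $1/10$. Replace $H$ by $H/K$ and $W$ by $W/K^2$, and absorb the additive constant in $r_*$. Since $r_n$ is continuous in $(H,W)$ uniformly in $n$, we may round all data to rationals and keep a constant gap.
\end{proof}

\section{Measurements without feed-forward}
\label{sec:G}

\begin{proposition}
\label{prop:G}
Let $\MM=\GM$ and $\delta>0$. There are a rational $\lambda>0$ and an algorithm with the following property. Given rational symmetric $d\times d$ matrices $H,W$ of norm at most one, it returns an integer $m$, a rational symmetric $2m\times2m$ matrix $\Delta$ of norm at most one, and a rational number $\beta$ such that
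\begin{equation}
\left|f_n^{\MM}(\Delta)-\beta+\lambda m\,r_n(H,W)\right|\leq\lambda m\delta\qquad\text{for all }n.
\label{eq:embed}
\end{equation}
\end{proposition}

\begin{proof}
For a small rational $\varepsilon>0$, take $m=d$ and
\begin{equation}
\Delta=\diag(P_+,-P_-),\qquad P_\pm=I+\varepsilon H\pm\varepsilon^2W/8>0.
\end{equation}
Given a frame, let $F$ be the compression of $\sum_kv_kv_k^T$ to the $nm$ signal modes. The sum in \eqref{eq:fG} equals $\Tr\{F\Delta F\Delta\}$. Since $F\geq0$ and $F+\Omega F\Omega^T=I$, we can write $F=\left[\begin{smallmatrix}\Pi&Y\\Y^T&I-\Pi\end{smallmatrix}\right]$ with $0\leq\Pi\leq I$. Then
\begin{equation}
\Tr\{F\Delta F\Delta\}=\Vert P_+^{1/2}\Pi P_+^{1/2}\Vert_2^2+\Vert P_-^{1/2}(I-\Pi)P_-^{1/2}\Vert_2^2-2\Vert P_+^{1/2}YP_-^{1/2}\Vert_2^2.
\end{equation}
The sum of the first two terms is convex in $\Pi$, and so it is largest at a projection. Every projection $\Pi$ occurs together with $Y=0$: one measures position on its range and momentum on its kernel. For a projection, $\Tr\{\Pi P\Pi P\}=\Tr\{\Pi P^2\}-\frac12\Vert[\Pi,P]\Vert_2^2$. Writing $\Pi=(I+X)/2$, we find that
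\begin{align}
f_n^{\GM}(\Delta)&=\tfrac12\Vert\Delta\Vert_2^2+d\max_X\left\{\tfrac12\tau(X(P_+^2-P_-^2))-\tfrac18\Vert[X,P_+]\Vert_\tau^2-\tfrac18\Vert[X,P_-]\Vert_\tau^2\right\}\\
&=\tfrac12\Vert\Delta\Vert_2^2-\tfrac14\varepsilon^2d\left[r_n(H,W)+O(\varepsilon)\right].
\end{align}
Choose $\varepsilon$ small in terms of $\delta$, and divide $\Delta$ by two.
\end{proof}

\section{Measurements with feed-forward}
\label{sec:GOCC}

By Lemma~\ref{lem:nilpotent}, we must now encode $r_n$ in the distance to the nilpotent matrices. We use two groups of modes. The \emph{core} carries a matrix $M$ that is cheap to change. A much larger \emph{bath} can cancel the eigenvalues of the core, at a price that we control. We choose this price so that $M$ is driven toward a reflection, and the first lemma analyzes the resulting objective.

\begin{lemma}
\label{lem:well}
Let $H,W$ be real symmetric $d\times d$ matrices of norm at most one, let $\varepsilon>0$ be small, and put $P=I+\varepsilon H$. For real symmetric $M$ on $\RR^d\otimes\RR^n$, define
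\begin{equation}
h(M)\equiv\tau(PMPM)-8\varepsilon^2\tau(WM)-17\,\tau\!\left(\ln\frac{16I+M^2}{20}\right).
\end{equation}
Let $h_0=17+17\ln\frac{20}{17}-16\tau(P^2)+17\tau(\ln P^2)$. Then
\begin{equation}
\inf_Mh(M)=h_0+8\varepsilon^2r_n(H,W)+O(\varepsilon^3),
\end{equation}
and the same holds if the infimum is restricted to $\Vert M\Vert\leq6/5$.
\end{lemma}

\begin{proof}
Let $X$ be a reflection that commutes with $M$, and put
\begin{equation}
K=\tfrac12(P^2+XP^2X),\qquad A=\tfrac1{17}K^{1/2}(16I+M^2)K^{1/2},\qquad\phi^2=\tau(A-I-\ln A),
\end{equation}
with $\phi\geq0$. We have $\tau(PMPM)=\tau(P^2M^2)-\frac12\varepsilon^2\Vert[M,H]\Vert_\tau^2$ and $\tau(P^2M^2)=17\tau(A)-16\tau(P^2)$. The matrix $K$ is the block-diagonal part of $P^2$ with respect to $X$. Expanding the logarithm to second order about $I$ gives
\begin{equation}
\tau(\ln K)-\tau(\ln P^2)=\tfrac12\Vert P^2-K\Vert_\tau^2+O(\varepsilon^3)=\tfrac12\varepsilon^2\Vert[X,H]\Vert_\tau^2+O(\varepsilon^3).
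\end{equation}
With $\eta=\Vert M-X\Vert_\tau$, these identities and the multiplicativity of the determinant yield
\begin{align}
h(M)&=h_0+17\phi^2+\tfrac{17}2\varepsilon^2\Vert[X,H]\Vert_\tau^2-\tfrac12\varepsilon^2\Vert[M,H]\Vert_\tau^2-8\varepsilon^2\tau(WM)+O(\varepsilon^3)\\
&=h_0+17\phi^2+8\varepsilon^2\left\{\Vert[X,H]\Vert_\tau^2-\tau(WX)\right\}+O\!\left(\varepsilon^2(\varepsilon+\eta+\eta^2)\right).
\label{eq:h-expansion}
\end{align}

For the upper bound, let $X$ attain $r_n$ and take $M=X(17K^{-1}-16I)^{1/2}$. This matrix is symmetric and commutes with $X$, because $K$ does. It has $A=I$ and $\Vert M-X\Vert=O(\varepsilon)$.

For the lower bound, let $M$ be arbitrary and take $X=\sgn M$. Let $\mu_j$ be the eigenvalues of $|M|$ and $a_j$ those of $A$, both in increasing order, and put $b_j=(16+\mu_j^2)/17$. Since $K=I+O(\varepsilon)$, the min-max principle gives $b_j=a_j(1+O(\varepsilon))$. Using $\sqrt{b_j}\leq1+\mu_j$, we get
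\begin{equation}
|\mu_j-1|=\frac{17(1+\sqrt{b_j})}{1+\mu_j}\,|\sqrt{b_j}-1|\leq34\,|\sqrt{b_j}-1|=O\!\left(|\sqrt{a_j}-1|+\varepsilon\right).
\end{equation}
Since $(\sqrt s-1)^2\leq s-1-\ln s$, it follows that $\eta=O(\phi+\varepsilon)$. Finally, $17\phi^2-O(\varepsilon^2(\phi+\phi^2))\geq-O(\varepsilon^4)$, and so \eqref{eq:h-expansion} gives the lower bound.
\end{proof}

Let $S_\ell$ be the $\ell\times\ell$ nilpotent shift, with ones just below the diagonal. The next lemma is proved in Appendix~\ref{app:shift}.

\begin{lemma}
\label{lem:shift}
For $0\leq s\leq9/10$ and $\ell\geq1$, there is a real nilpotent matrix whose Frobenius distance from $[s]\oplus S_\ell$ is $O(\ell^{-1/2})$.
\end{lemma}

\begin{proposition}
\label{prop:GOCC}
The statement of Proposition~\ref{prop:G} also holds for $\MM=\GOCC$.
\end{proposition}

\begin{proof}
\emph{Construction.} We use a small rational $\varepsilon$ and large integers $L$ and $\ell$, which will be chosen in this order and depend only on $\delta$. Take $d$ core modes and $d\ell$ bath modes, so that $m=d(1+\ell)$. We regard phase space as the direct sum of the core and bath phase spaces, and later of the ancilla phase space as well. With $P=I+\varepsilon H$ and $B=2S_\ell\otimes I_d$, set
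\begin{equation}
Q_0=\begin{bmatrix}-I&0\\0&2I\end{bmatrix}\oplus\begin{bmatrix}0&B^T\\B&0\end{bmatrix},
\qquad
T=\begin{bmatrix}(P/L)^{-1/2}&0\\0&(P/L)^{1/2}\end{bmatrix}\oplus I.
\end{equation}
The bath block of $\Omega Q_0$ is $\diag(B,-B^T)$, which is nilpotent and has norm at most two. Fix $z\in\mathbb C$ with $z^2=2+4i$. Since $|z|=20^{1/4}>2$, the resolvent $\mathcal R_b=(z-\diag(B,-B^T))^{-1}$ has norm $O(1)$, uniformly in $\ell$. Let $\Lambda_b$ be $17$ times the symmetric part of $\re(\mathcal R_b\Omega)$, and define
\begin{equation}
\Lambda=\begin{bmatrix}0&0\\0&4\varepsilon^2W\end{bmatrix}\oplus\Lambda_b,
\qquad
\Delta=TQ_0T+L^{-2}\,T^{-1}\Lambda T^{-1}.
\end{equation}

Pass to $n$ copies and put $\nu=nd$. On the ancillas, extend $Q_0$ and $\Lambda$ by zero and $T$ by the identity. Every symmetric $Q$ has the form $T(Q_0+Y)T$ with $Y$ symmetric. Since $T\Omega T=\Omega$, the matrix $\Omega Q$ is similar to $\Omega(Q_0+Y)$. We call $Y$ \emph{feasible} if this matrix is nilpotent. Expanding the square gives
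\begin{equation}
L^2\Vert Q-\Delta_n\Vert_2^2=\Phi(Y)+n\beta_1,\qquad\Phi(Y)\equiv L^2\Vert TYT\Vert_2^2-2\Tr\{\Lambda Y\},
\label{eq:Phi}
\end{equation}
where $\beta_1$ is the value of $L^{-2}\Vert T^{-1}\Lambda T^{-1}\Vert_2^2$ for one copy. We shall compare the infimum of $\Phi/\nu$ over feasible $Y$ with the infimum of $h$.

For a symmetric $\nu\times\nu$ matrix $M$, let $\widehat M$ be the matrix whose only nonzero block is $M$, placed in the momentum--momentum position of the core. The core block of $\Omega(Q_0+\widehat M)$ is $\left[\begin{smallmatrix}0&2I+M\\I&0\end{smallmatrix}\right]$. Hence $\mathcal R\equiv(z-\Omega(Q_0+\widehat M))^{-1}$ equals $\mathcal R_c\oplus\mathcal R_b\oplus z^{-1}I$, where
\begin{equation}
\mathcal R_c=\begin{bmatrix}zI&2I+M\\I&zI\end{bmatrix}\left(I_2\otimes(4iI-M)^{-1}\right).
\end{equation}
Because $M$ has real spectrum, $\Vert\mathcal R\Vert=O(1)$ no matter how large $M$ is. Suppose that $Y=\widehat M+Y'$ is feasible. Then $\det(I-\Omega(Q_0+Y)/z)=1$, and factoring this determinant gives
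\begin{equation}
0=\frac12\Tr\left\{\ln\frac{16I+M^2}{20}\right\}+\ln\left|\det(I-\mathcal R\Omega Y')\right|.
\label{eq:det}
\end{equation}
The ancilla block contributes nothing to $\Tr\{\mathcal R\Omega Y'\}$, because $\Omega$ is antisymmetric and $Y'$ is symmetric. The core block has dimension $2\nu$. If $Y_b$ denotes the bath block of $Y$, we therefore have
\begin{equation}
17\re\Tr\{\mathcal R\Omega Y'\}=\Tr\{\Lambda_bY_b\}+O(\sqrt\nu\,\Vert Y'\Vert_2).
\label{eq:linear}
\end{equation}

\emph{Lower bound.} Let $Y$ be feasible, with any number of ancillas. Let $M$ be its core momentum--momentum block, and put $Y'=Y-\widehat M$. We may assume that $I/2\leq P\leq2I$ and $L\geq2$. The core position block, the core momentum block, and the rest of $T$ are then bounded below by $\sqrt{L/2}$, $1/\sqrt{2L}$, and $1$, respectively. It follows that
\begin{equation}
L^2\Vert TYT\Vert_2^2\geq\Tr\{PMPM\}+\tfrac12L\Vert Y'\Vert_2^2.
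\label{eq:stiff}
\end{equation}
Every square matrix $A$ satisfies
\begin{equation}
\ln|\det(I-A)|=\tfrac12\ln\det\!\left(I-A-A^\dagger+A^\dagger A\right)\leq-\re\Tr\{A\}+\tfrac12\Vert A\Vert_2^2.
\end{equation}
We use this in \eqref{eq:det}, together with \eqref{eq:linear}, and obtain
\begin{equation}
-2\Tr\{\Lambda_bY_b\}\geq-17\Tr\left\{\ln\frac{16I+M^2}{20}\right\}-O\!\left(\sqrt\nu\,\Vert Y'\Vert_2+\Vert Y'\Vert_2^2\right).
\end{equation}
Adding \eqref{eq:stiff}, we conclude for large $L$ that
\begin{equation}
\Phi(Y)\geq\nu h(M)+\tfrac14L\Vert Y'\Vert_2^2-O(\sqrt\nu\,\Vert Y'\Vert_2)\geq\nu\left[h(M)-O(1/L)\right].
\label{eq:Phi-lower}
\end{equation}

\emph{Upper bound.} Let $\Vert M\Vert\leq6/5$, and use no ancillas. Diagonalize $M$ by an orthogonal matrix on $\RR^\nu$, applied simultaneously to the core and the bath. Then $\Omega(Q_0+\widehat M)$ splits into $\nu$ blocks
\begin{equation}
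\begin{bmatrix}0&u\\1&0\end{bmatrix}\oplus\diag(2S_\ell,-2S_\ell^T),\qquad\tfrac45\leq u\leq\tfrac{16}5.
\end{equation}
The first summand is brought to $\diag(\sqrt u,-\sqrt u)$ by the symplectic matrix $(2\sqrt u)^{-1/2}\left[\begin{smallmatrix}\sqrt u&-\sqrt u\\1&1\end{smallmatrix}\right]$. So each block is conjugate, by a symplectic matrix of norm $O(1)$, to $2\diag(K,-K^T)$ with $K=[\sqrt u/2]\oplus S_\ell$. Note that $\sqrt u/2<9/10$. Replace $K$ by the nilpotent matrix of Lemma~\ref{lem:shift} and conjugate back. This produces a symmetric $Y'$ such that $Y=\widehat M+Y'$ is feasible and
\begin{equation}
\Vert Y'\Vert=O(\ell^{-1/2}),\qquad\Vert Y'\Vert_2=O(\sqrt{\nu/\ell}).
\end{equation}
If $\Vert A\Vert\leq1/2$, the power series of the logarithm gives $\ln|\det(I-A)|=-\re\Tr\{A\}+O(\Vert A\Vert_2^2)$. For large $\ell$, it now follows from \eqref{eq:det} and \eqref{eq:linear} that
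\begin{equation}
-2\Tr\{\Lambda_bY_b\}=-17\Tr\left\{\ln\frac{16I+M^2}{20}\right\}+O(\nu\ell^{-1/2}).
\end{equation}
The other terms of $\Phi(Y)$ differ from their values at $\widehat M$ by $O_L(\nu\ell^{-1/2})$. Hence
\begin{equation}
\Phi(Y)=\nu\left[h(M)+O_L(\ell^{-1/2})\right].
\label{eq:Phi-upper}
\end{equation}

\emph{Conclusion.} Combining Lemmas~\ref{lem:nilpotent} and~\ref{lem:well} with \eqref{eq:Phi}, \eqref{eq:Phi-lower}, and \eqref{eq:Phi-upper} gives, for every $n$,
\begin{equation}
f_n^{\GOCC}(\Delta)=\Vert\Delta\Vert_2^2-\frac{\beta_1+dh_0}{L^2}-\frac d{L^2}\left[8\varepsilon^2r_n(H,W)+O(\varepsilon^3)+O(1/L)+O_L(\ell^{-1/2})\right].
\end{equation}
Choose $\varepsilon$, then $L$, and then $\ell$, so that the three errors add up to at most $4\varepsilon^2\delta$. This is \eqref{eq:embed} with $\lambda=8\varepsilon^2/(L^2(1+\ell))$ and with $\delta/2$ in place of $\delta$. Since $\Vert\Delta\Vert=O(L)$, dividing $\Delta$ by an integer that depends only on $\delta$ makes its norm less than one and merely rescales $\lambda$ and $\beta$. All the data are computable real numbers. Since $f_n^{\GOCC}$ is continuous in $\Delta$ uniformly in $n$, rounding them to rationals costs at most the remaining $\delta/2$.
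\end{proof}

\section{Regularized measured R\'enyi relative entropies}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Let $\MM\in\{\GM,\GOCC\}$. There is a constant $\gamma>0$ such that, for every $\alpha_0\geq2$, an algorithm with the following property exists. Given a Turing machine $\mathsf T$, it returns a rational number $E>0$ and the rational covariance matrices of two zero-mean Gaussian states $\rho,\sigma$, on a number of modes that depends on $\mathsf T$. They satisfy $I<V_\rho,V_\sigma\leq2I$, the matrix $V_\sigma$ is a multiple of $I$, and for all $\alpha\in(0,\alpha_0]$,
\begin{align}
D_\alpha^{\MM,\infty}(\rho\Vert\sigma)&\geq(1+\gamma)\,\alpha E&&\text{if $\mathsf T$ halts},\\
D_\alpha^{\MM,\infty}(\rho\Vert\sigma)&\leq\alpha E&&\text{otherwise}.
\end{align}
\end{theorem}

\begin{proof}
Obtain $H,W,r_*$ from Proposition~\ref{prop:refl}, and apply Proposition~\ref{prop:G} or~\ref{prop:GOCC} with $\delta=\delta_0/2$. Put $b=\beta-\lambda mr_*$ and $\gamma=\lambda\delta_0/8$. For each $n$,
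\begin{align}
r_n\leq r_*-\delta_0\quad&\Longrightarrow\quad f_n^{\MM}(\Delta)\geq b+4\gamma m,\label{eq:yes}\\
r_n\geq r_*+\delta_0\quad&\Longrightarrow\quad f_n^{\MM}(\Delta)\leq b-4\gamma m.\label{eq:no}
\end{align}
Since $0\leq f_n^{\MM}(\Delta)\leq2m$, the machine must halt if $b\leq0$, and it cannot halt if $b\geq2m$. In these two degenerate cases the algorithm returns a fixed instance: two distinct thermal states with a small $E$, or two equal ones, respectively.

Otherwise $0<b<2m$. With $\theta_0$ and $c$ from Proposition~\ref{prop:weak}, fix a positive rational $\theta\leq\min\{\theta_0,1/3,\gamma/c\}$, and return
\begin{equation}
V_\sigma=(1+2\theta)I,\qquad V_\rho=V_\sigma+\theta\Delta,\qquad E=\theta^2b/4.
\end{equation}
If $\mathsf T$ does not halt, then \eqref{eq:weak-upper} and \eqref{eq:no} give $D_\alpha^{\MM,\infty}\leq\alpha E$. If it halts, then \eqref{eq:weak-lower} and \eqref{eq:yes} give $D_\alpha^{\MM,\infty}\geq\frac14\alpha\theta^2(b+2\gamma m)\geq(1+\gamma)\alpha E$.
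\end{proof}

\section{Applications}
\label{sec:apps}

\subsection{Gaussian state discrimination}

Consider tests between $\rho^{\otimes n}$ and $\sigma^{\otimes n}$ based on a measurement in $\MM$. For $p\in(0,1)$, let $\beta_n(p)$ be the infimum of the error probability under $\sigma$, over tests whose error probability under $\rho$ is at most $p$. Let $e_n$ be the infimum of the average error probability for equal priors. The Stein and Chernoff exponents are
\begin{equation}
\zeta^{\MM}_p(\rho\Vert\sigma)\equiv\liminf_{n\to\infty}-\frac1n\ln\beta_n(p),\qquad
\xi^{\MM}(\rho,\sigma)\equiv\liminf_{n\to\infty}-\frac1n\ln e_n.
\end{equation}

\begin{corollary}
\label{cor:exponents}
For the states of Theorem~\ref{thm:main}, the numbers $\zeta_p^{\MM}$ and $4\xi^{\MM}$ are at least $(1+\gamma)E$ if $\mathsf T$ halts, and at most $E$ otherwise. Consequently, for fixed $p\in(0,1)$ and $\alpha\in(0,\infty)$, no algorithm approximates any of $\zeta_p^{\MM}$, $\xi^{\MM}$, or $D_\alpha^{\MM,\infty}$ on all pairs of rational covariance matrices to within a fixed factor smaller than $\sqrt{1+\gamma}$, or to within any fixed additive constant.
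\end{corollary}

\begin{proof}
Repeat one measurement on independent blocks. The classical Stein lemma and the Bhattacharyya bound then give $\zeta_p^{\MM}\geq D_1^{\MM,\infty}$ and $\xi^{\MM}\geq\frac12D_{1/2}^{\MM,\infty}$. This settles the halting case.

Suppose that $\mathsf T$ does not halt and that the instance is not degenerate. For $\alpha>1$, any two probability laws, and any event $\mathcal S$, H\"older's inequality gives
\begin{equation}
\mathbb Q(\mathcal S)\geq\mathbb P(\mathcal S)^{\alpha/(\alpha-1)}e^{-D_\alpha(\mathbb P\Vert\mathbb Q)}.
\label{eq:holder}
\end{equation}
Hence $\zeta_p^{\MM}\leq\alpha E$ for all $\alpha\in(1,2]$, and so $\zeta_p^{\MM}\leq E$.

Next, let $\omega$ be the zero-mean Gaussian state with covariance matrix $(V_\rho+V_\sigma)/2$. Apply \eqref{eq:weak-upper} to the pairs $(\omega,\rho)$ and $(\omega,\sigma)$, for which $\Delta$ is replaced by $\mp\Delta/2$. By \eqref{eq:no} and $c\theta\leq\gamma$, both pairs have measured R\'enyi relative entropy per copy at most
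\begin{equation}
\frac{\alpha\theta^2}{4}\left[\tfrac14f_n^{\MM}(\Delta)+c\theta m\right]\leq\frac{\alpha E}{4}.
\end{equation}
For any test, one of the two decisions has probability at least $1/2$ under $\omega^{\otimes n}$. By \eqref{eq:holder}, it has probability at least $2^{-\alpha/(\alpha-1)}e^{-n\alpha E/4}$ under each hypothesis, and it is wrong under one of them. Letting $n\to\infty$ and then $\alpha\downarrow1$ gives $\xi^{\MM}\leq E/4$.

An approximation within a factor smaller than $\sqrt{1+\gamma}$ would therefore decide halting. For the additive statement, replace $(\rho,\sigma)$ by $(\rho^{\otimes k},\sigma^{\otimes k})$. This multiplies each quantity by $k$, and one can compute a $k$ for which the gap exceeds twice the allowed error.
\end{proof}

For the same states, the exponents with unrestricted measurements are easily evaluated from the formulas of Refs.~\onlinecite{PL08,SLW18}.

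\subsection{Additivity and the number of copies}

\begin{corollary}
\label{cor:copies}
Let $\MM\in\{\GM,\GOCC\}$ and $\alpha\in(0,\infty)$, and let $n_0:\mathbb N\to\mathbb N$ be any computable function. There are distinct faithful zero-mean Gaussian states $\rho,\sigma$, on some number $m$ of modes, such that
\begin{equation}
D_\alpha^{\MM,\infty}(\rho\Vert\sigma)\geq(1+\gamma)\max_{n\leq n_0(m)}\frac1nD_\alpha^{\MM}(\rho^{\otimes n}\Vert\sigma^{\otimes n}).
\end{equation}
In particular, $D^{\MM}_\alpha$ is not additive on tensor powers of Gaussian states.
\end{corollary}

\begin{proof}
Suppose that there is no such pair, and consider a nondegenerate instance of Theorem~\ref{thm:main} with $\alpha_0\geq\alpha$. If $\mathsf T$ halts, some $n\leq n_0(m)$ has $\frac1nD_\alpha^{\MM}(\rho^{\otimes n}\Vert\sigma^{\otimes n})>\alpha E$. By \eqref{eq:weak-upper} and \eqref{eq:no}, this $n$ satisfies $r_n<r_*+\delta_0$. If $\mathsf T$ does not halt, no $n$ satisfies that inequality. For each $n$ the inequality is a first-order statement about real numbers with rational coefficients, and so it is decidable by Tarski's theorem. Checking it for all $n\leq n_0(m)$ would decide halting.
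\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have shown that the regularized measured R\'enyi relative entropies of multimode Gaussian states, of every finite positive order, cannot be computed from the covariance matrices when the measurements are Gaussian, with or without feed-forward. The same holds for the Stein and Chernoff exponents. The states that we use have no entanglement or squeezing, and their energy per mode is bounded. The difficulty lies entirely in choosing which commuting quadratures of many copies to measure. Computable expressions for these exponents must therefore be bounds, or be confined to special families of states.

Several questions remain open. Our instances have an unbounded number of modes, and we do not know whether a fixed number suffices for uncomputability. The constant $\gamma$ is very small, and we have not tried to optimize it, so the best approximation factor that an algorithm can guarantee is unknown. The two measurement classes are handled by different pairs of states, and it would be interesting to determine the largest possible advantage of feed-forward on a single pair. Finally, our argument does not cover receivers that contain photon counters, or the larger class of tests with positive Wigner functions \cite{SW21}.

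\appendix

\section{Absorbing an eigenvalue in a long shift}
\label{app:shift}

Here we prove Lemma~\ref{lem:shift}. The use of slowly varying weights is familiar from the theory of approximation by nilpotent operators \cite{Her74}.

Let $S=S_{\ell+1}$ act on the basis $e_0,\ldots,e_\ell$ by $Se_j=e_{j+1}$ and $Se_\ell=0$. Define $J$ by
\begin{equation}
Je_0=e_0,\qquad Je_j=e_j-s\,\frac{\ell+1-j}{\ell}\,e_{j-1}\quad(1\leq j\leq\ell).
\end{equation}
Then $\Vert J-I\Vert\leq s$, so that $\Vert J^{-1}\Vert\leq10$. Evaluating on the basis vectors gives
\begin{equation}
SJ-JS=\diag(s,-s/\ell,\ldots,-s/\ell).
\end{equation}
Hence the nilpotent matrix $J^{-1}SJ$ equals
\begin{equation}
([s]\oplus S_\ell)+e_1e_0^T-A,\qquad A\equiv\frac s\ell\,J^{-1}(I-e_0e_0^T).
\end{equation}
The matrix $A$ has rank at most $\ell$ and norm at most $10/\ell$. Thus $\Vert A\Vert_2\leq10/\sqrt\ell$, and the row $e_0^TA$ has norm at most $10/\ell$. Now conjugate by $\diag(\sqrt\ell,1,\ldots,1)$, which multiplies row zero by $\sqrt\ell$ and divides column zero by $\sqrt\ell$. This leaves $[s]\oplus S_\ell$ unchanged, replaces $e_1e_0^T$ by $e_1e_0^T/\sqrt\ell$, and turns $A$ into a matrix of Frobenius norm at most $20/\sqrt\ell$. The result is nilpotent and lies within $21/\sqrt\ell$ of $[s]\oplus S_\ell$. \ \rule{0.5em}{0.5em}

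\end{document}
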